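# A Short Proof That Personalized PageRank Can Miss a Long, Thin Density Cluster

Claude

*Autonomous unpublished manuscript*

## 1 Lower bound.

Green, Balakrishnan and Tibshirani [5] constructed a distribution on which personalized PageRank (PPR) clustering misses a density cluster. We give a short proof of their lower bound, directly from the PPR equation. Their example consists of three adjacent rectangles,

$$\mathcal C_\sigma^{(0)}=\Big[-\frac\sigma2,\frac\sigma2\Big]\times\Big[-\frac\rho2,\frac\rho2\Big],\qquad \mathcal C_\sigma^{(1)}=\mathcal C_\sigma^{(0)}-(\sigma,0),\qquad \mathcal C_\sigma^{(2)}=\mathcal C_\sigma^{(0)}+(\sigma,0),$$

where $0<\sigma<\rho$. On their union $\mathcal X$, let $\mathbb P$ have density

$$f(x)=\frac1{\sigma\rho}\Big(\frac{1-\epsilon}2\,\mathbf 1\big(x\in\mathcal C_\sigma^{(1)}\cup\mathcal C_\sigma^{(2)}\big)+\epsilon\,\mathbf 1\big(x\in\mathcal C_\sigma^{(0)}\big)\Big),\qquad 0<\epsilon\le\frac13. \tag{1}$$

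This range of $\epsilon$ covers the setting $\epsilon<(1-\epsilon)/2$ of [5], in which the two outer rectangles are the density clusters.

Let $X$ consist of $n$ independent draws from $\mathbb P$, and write $\mathcal A[X]=\mathcal A\cap X$. In the neighborhood graph $G_{n,r}$, distinct points $u,w\in X$ are adjacent, written $u\sim w$, when $\|u-w\|\le r$. Let $A$ and $D$ be its adjacency and degree matrices, and put $\mathrm{vol}(S)=\sum_{u\in S}\deg(u)$. For a seed $v\in X$ and a teleportation parameter $\alpha$, the PPR vector and its sweep cuts are defined by

$$p_v=\alpha e_v+(1-\alpha)p_vW,\qquad W=\frac{I+D^{-1}A}2,\qquad S_{\beta,v}=\Big\{u\in X:\frac{p_v(u)}{\deg(u)}>\beta\Big\}. \tag{2}$$

The estimator $\widehat C$ (Algorithm 1 of [5, 6]) is the sweep cut of smallest normalized cut among those with $\beta\in(L,U)$.

### 1.1 Lower bounds for PPR and its sweep cuts.

Let $\mathcal L=\{x\in\mathcal X:x_2<0\}$. For independent $Y,Y'\sim\mathbb P$, define

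$$\mathrm{vol}_{\mathbb P,r}(\mathcal A)=\Pr(Y\in\mathcal A,\ \|Y-Y'\|\le r),\qquad \mathrm{cut}_{\mathbb P,r}(\mathcal A)=\Pr(Y\in\mathcal A,\ Y'\notin\mathcal A,\ \|Y-Y'\|\le r).$$

The two halves of $\mathcal X$ have equal volume, so the normalized cut of $\mathcal L$ is $\Phi_{\mathbb P}(\mathcal L)=\mathrm{cut}_{\mathbb P,r}(\mathcal L)/\mathrm{vol}_{\mathbb P,r}(\mathcal L)$.

Throughout, $c$ and $c_0$ are universal positive constants. The positive constants $c_1,c_2$ may depend on $\sigma,\rho,\epsilon,r$, but not on $n$.

**Theorem 1.** *Let $\mathbb P$ be given by (1). Take $r<\frac1{40}\rho\wedge\frac14\sigma$, $\alpha=65\Phi_{\mathbb P}(\mathcal L)$ and $(L,U)=(0,1)$. With probability at least $1-c_1e^{-c_2n}$, for every seed $v\in X$,*

$$\frac{\sigma\rho}{r^2n^2}\,\mathrm{vol}\big(\widehat C\,\triangle\,\mathcal C_\sigma^{(1)}[X]\big)\ \ge\ \frac14-c\,\frac{\sqrt{\sigma/\rho}}{\epsilon^2}\sqrt{\log\Big(\frac{\rho\sigma}{\epsilon^2r^2}\Big)\frac\sigma r}. \tag{3}$$

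This contains Theorem 1 of [5], with the set of good seeds $C^g$ equal to all of $X$. We have corrected two misprints in that statement.

- The middle rectangle has weight $\epsilon/2$ in [5], so the weights do not sum to one. Rescaling them would give (1) with $\epsilon/(2-\epsilon)\in[\epsilon/2,\epsilon]$ in place of $\epsilon$. That reading changes only $c$, so it is covered too.
- The left side of (3) carries a further factor $1/n$ in [5], which would make it tend to zero. That factor is absent from the proof in [5] and from the later statement [6, Theorem 5].

We deduce Theorem 1 from a bound that holds at every threshold.

**Theorem 2.** *Let $\mathbb P$ be given by (1), and take $r<\frac1{40}\rho\wedge\frac14\sigma$. Suppose that $\delta\in(0,1)$ and*

$$\frac{r^2}{\delta^3\rho^2}\ \le\ \alpha\ \le\ \frac{\delta\epsilon^2r^2}{\sigma^2}. \tag{4}$$

*With probability at least $1-c_1e^{-c_2n}$, for every $v\in X$ and every $\beta>0$,*

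$$\frac{\sigma\rho}{r^2n^2}\,\mathrm{vol}\big(S_{\beta,v}\,\triangle\,\mathcal C_\sigma^{(1)}[X]\big)\ \ge\ \frac3{10}-c_0\delta. \tag{5}$$

Informally, (4) says that a walk of $1/\alpha$ steps has time to cross the sparse middle rectangle, but not to travel the length of a cluster.

### 1.2 Comparison with earlier work.

The proof in [5] goes through the normalized cut of $\widehat C$. It sharpens the mixing-curve induction of Lovász and Simonovits [9] and Andersen, Chung and Lang [2], in order to remove a logarithm that grows with $n$. It then finds good seeds using a leakage bound from [2]. Finally, it proves an isoperimetric inequality for all sets close to $\mathcal C_\sigma^{(1)}[X]$. Andersen and Chung [1] and Kwok, Lau and Lee [8] give more direct analyses of PPR. These also bound the normalized cut of a sweep cut, so they leave the isoperimetric step in place.

The proof below never estimates the normalized cut of a set of sample points. It needs no mixing bound, local Cheeger inequality or selection of seeds, and the only result it quotes is the bounded differences inequality.

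The tools have precedents. Dividing an equation by its positive solution, as in (7), is Moser's logarithmic estimate [11], which Delmotte [3] used on graphs. The flow identity (8) is standard and underlies [1]. Applying Cauchy–Schwarz along a chain is the usual path argument for Poincaré inequalities [4]. The division of $\mathcal X$ into cells and horizontal slices comes from Lemma 3 of [5]. What we add is their combination in Lemma 2.

Guattery and Miller [7] showed that spectral partitioning can fail on elongated graphs. Zhu, Lattanzi and Mirrokni [12, Section 5] give a graph made of two chains on which, for a particular seed, every PPR sweep cut is poor.

### 1.3 Sample size and scope.

- As in [5], the parameters $\sigma,\rho,\epsilon,r$ stay fixed as $n$ grows. No lower bound on $n$ is needed, since small samples are absorbed into $c_1$.
- With the tuning of Theorem 1, the proof shows that the left side of (3) is at least $1/4$ once $\epsilon$ exceeds a universal multiple of $\sigma/\sqrt{r\rho}$. For $r$ of order $\sigma$, this extends the range of failure from roughly $\epsilon\gg(\sigma/\rho)^{1/4}$ to $\epsilon\gg(\sigma/\rho)^{1/2}$.
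- The authors of [5] ask whether failure persists under the tuning used for their upper bound. Theorem 2 allows any sweep range, but it says nothing when $\alpha\le r^2/\rho^2$, and we do not settle that question.

## 2 Proof of Lower Bound.

The argument has three steps.

1. We derive from (2) an energy bound and a flow identity for the degree-normalized PPR vector.
2. We cut $\mathcal X$ into horizontal bands, most of which carry little energy.
3. We show that if a sweep cut omits even one point of $\mathcal C_\sigma^{(2)}[X]$ in such a band, then it contains little beyond that band.

It follows that in most bands the sweep cut either includes the wrong cluster or largely omits the right one.

We write $a\lesssim b$ when $a$ is at most a universal constant times $b$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

### 2.1 Two consequences of the PPR equation.

Suppose that the graph is connected and $0<\alpha<1$. Put

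$$q(u)=\frac{p_v(u)}{\deg(u)},\qquad \gamma=\frac{2\alpha}{1-\alpha}.$$

The expansion $p_v=\alpha\sum_{t\ge0}(1-\alpha)^te_vW^t$ shows that $q>0$. Equation (2) rearranges to

$$(1+\gamma)\deg(u)\,q(u)=\sum_{w\sim u}q(w)+\gamma\,\mathbf 1(u=v). \tag{6}$$

Define the *energy* of an edge $\{u,w\}$ by

$$\mathcal E(u,w)=\frac{q(u)}{q(w)}+\frac{q(w)}{q(u)}-2=\frac{(q(u)-q(w))^2}{q(u)q(w)}.$$

**Lemma 1.** *The total energy satisfies*

$$\sum_{\text{edges }\{u,w\}}\mathcal E(u,w)\le\gamma\,\mathrm{vol}(X), \tag{7}$$

*and for every $H\subset X$ with $v\notin H$,*

$$\gamma\sum_{u\in H}\deg(u)\,q(u)=\sum_{u\in H,\ w\notin H,\ u\sim w}\big(q(w)-q(u)\big). \tag{8}$$

*Proof (of Lemma 1).* Divide (6) by $q(u)$ and sum over $u\in X$. Since $\mathrm{vol}(X)$ is twice the number of edges, the total energy equals $\gamma\,\mathrm{vol}(X)-\gamma/q(v)$. This gives (7). For (8), subtract $\deg(u)q(u)$ from both sides of (6) and sum over $u\in H$. The terms from edges inside $H$ cancel. □

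### 2.2 Bands and cells.

Set

$$\mu=\frac{r^2}{\sigma\rho},\qquad J=\Big\lfloor\frac\rho{2r}\Big\rfloor\ge20,\qquad K=\Big\lfloor\frac{4\sigma}r\Big\rfloor\ge16.$$

Divide $\mathcal X$ into $J$ horizontal *bands* of height $\rho/J\ge2r$. Each has probability $1/J$. Divide each band into congruent *cells*, in 8 rows and $3K$ columns.

Every cell lies in one of the three rectangles, and its sides have length between $r/4$ and $r/3$. Two points in the same cell, or in cells sharing a side, are therefore at distance at most $\sqrt5\,r/3<r$. A ball of radius $r$ meets at most 100 cells. Almost surely no sample point lies on the boundary of a cell. In sums, cardinalities and volumes, we identify a region with the sample points it contains.

By Lemma 3 in Section 3, with probability at least $1-c_1e^{-c_2n}$,

$$\tfrac12n\mathbb P(Q)\le|Q|\le2n\mathbb P(Q)\quad\text{for every cell }Q, \tag{9}$$

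$$\mathrm{vol}\big(R\cap\mathcal C_\sigma^{(m)}\big)\ge\frac3{10}\,\frac{n^2\mu}J\quad\text{for }m=1,2\text{ and every band }R\text{ except the top and bottom ones.} \tag{10}$$

We assume (9) and (10) for the rest of Section 2, which is deterministic. By (9), every cell is occupied, so the graph is connected. By (1) and (9), for all cells $Q$, bands $R$ and vertices $u$,

$$\epsilon n\mu\lesssim|Q|\lesssim n\mu,\qquad |Q|\asymp n\mu\ \text{ if }Q\subset\mathcal C_\sigma^{(2)},\qquad |R|\le\frac{2n}J,\qquad \deg(u)\lesssim n\mu. \tag{11}$$

Now assume (4), which implies $\alpha\le\gamma\le3\alpha\le1$. Fix $v$ and $\beta>0$, and write $S=S_{\beta,v}=\{q>\beta\}$. Let $E(R)$ be the set of edges with both ends in the band $R$, and let $\mathcal E(R)$ be their total energy. Call $R$ *calm* if

$$\mathcal E(R)\le\frac{\gamma\,\mathrm{vol}(X)}{\delta J}.$$

By (7), at most $\delta J$ bands are not calm. By (11), a calm band satisfies

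$$\mathcal E(R)\lesssim\frac{\gamma n^2\mu}{\delta J}. \tag{12}$$

### 2.3 Bands that block the sweep cut.

Call a band $R$ *blocking* if it is calm and contains a point of $\mathcal C_\sigma^{(2)}[X]\setminus S$. The horizontal midline of $R$ splits $X$ in two. Let $H_R$ be the part that does not contain the seed.

**Lemma 2.** *Assume (4) and (9). If $R$ is blocking, then $\mathrm{vol}(S\cap H_R)\lesssim\delta n^2\mu$.*

*Proof (of Lemma 2).* Let $a(Q)$ be the mean of $q$ over a cell $Q$. We first show that

$$a(Q)\lesssim\beta\quad\text{for every cell }Q\subset R. \tag{13}$$

Choose a sample point $z\in R\cap\mathcal C_\sigma^{(2)}$ with $q(z)\le\beta$, and let $Q_0$ be its cell. All other points of $Q_0$ are neighbors of $z$, so (6) gives

$$|Q_0|\,a(Q_0)\le q(z)+\sum_{w\sim z}q(w)\le3\beta\deg(z).$$

Hence $a(Q_0)\lesssim\beta$, by (11).

If cells $Q,Q'$ share a side, every pair $u\in Q$, $w\in Q'$ is an edge. By Jensen's inequality, the mean of $q(u)/q(w)$ over these pairs is at least $a(Q)/a(Q')$. The same holds with the cells exchanged. Since $s+s^{-1}-2\ge\log^2s$ for $s>0$,

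$$\sum_{u\in Q,\ w\in Q'}\mathcal E(u,w)\ \ge\ |Q||Q'|\,\log^2\frac{a(Q)}{a(Q')}.$$

Any cell $Q\subset R$ is joined to $Q_0$ by a chain of at most $24K\lesssim\sigma/r$ distinct cells of $R$, with consecutive cells sharing a side. Apply Cauchy–Schwarz along this chain. Using (11), (12), the relation $1/(J\mu)\asymp\sigma/r$ and the upper bound in (4), we get

$$\log^2\frac{a(Q)}{a(Q_0)}\ \lesssim\ \frac\sigma r\cdot\frac{\mathcal E(R)}{(\epsilon n\mu)^2}\ \lesssim\ \frac{\gamma\sigma^2}{\delta\epsilon^2r^2}\ \le\ 3.$$

This proves (13).

The neighbors of any vertex lie in at most 100 cells, so (11) and (13) give

$$\sum_{\{u,w\}\in E(R)}q(u)q(w)\ \le\ \sum_{u\in R}q(u)\sum_{w\in R,\ w\sim u}q(w)\ \lesssim\ \frac{\beta n}J\cdot\beta n\mu. \tag{14}$$

Every edge leaving $H_R$ crosses the midline of $R$. As $R$ has height at least $2r$, such an edge belongs to $E(R)$. By (8), Cauchy–Schwarz, (12) and (14),

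$$\begin{aligned}
\gamma\beta\,\mathrm{vol}(S\cap H_R)&\le\sum_{\{u,w\}\in E(R)}|q(u)-q(w)|\\
&\le\Big(\mathcal E(R)\sum_{\{u,w\}\in E(R)}q(u)q(w)\Big)^{1/2}\ \lesssim\ \frac{\beta n^2\mu}J\sqrt{\frac\gamma\delta}.
\end{aligned}$$

Thus $\mathrm{vol}(S\cap H_R)\lesssim n^2\mu/(J\sqrt{\gamma\delta})$. Since $J\asymp\rho/r$, the lower bound in (4) gives $1/(J\sqrt{\gamma\delta})\lesssim\delta$. □

### 2.4 Volume of the symmetric set difference.

*Proof (of Theorem 2).* Among the blocking bands whose midline lies above the seed, let $R^+$ be the lowest. Among those whose midline lies below the seed, let $R^-$ be the highest. Put

$$T=S\cap(H_{R^+}\cup H_{R^-}),$$

omitting either term if the band does not exist. By Lemma 2, $\mathrm{vol}(T)\lesssim\delta n^2\mu$.

Discard $R^+$, $R^-$, the top and bottom bands, and the bands that are not calm. At least $(1-\delta)J-4$ bands remain. For each remaining band $R$ there are two cases.

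1. If $R$ is not blocking, then all sample points of $R\cap\mathcal C_\sigma^{(2)}$ belong to $S$.
2. If $R$ is blocking, then it lies within $H_{R^+}$ or $H_{R^-}$. So each sample point of $R\cap\mathcal C_\sigma^{(1)}$ is either outside $S$ or in $T$.

In both cases, $(S\,\triangle\,\mathcal C_\sigma^{(1)}[X])\cup T$ contains all sample points of $R\cap\mathcal C_\sigma^{(m)}$ for some $m\in\{1,2\}$. By (10),

$$\mathrm{vol}\big(S\,\triangle\,\mathcal C_\sigma^{(1)}[X]\big)\ \ge\ \frac3{10}\Big(1-\delta-\frac4J\Big)n^2\mu-\mathrm{vol}(T).$$

By (4), $1/J\lesssim r/\rho\le\delta$, and (5) follows. The event (9)–(10) does not involve $v$ or $\beta$, so the bound holds for all of them at once. □

**Conclusion.** It remains to compare the value of $\alpha$ in Theorem 1 with (4).

*Proof (of Theorem 1).* Every ball of radius $r$ has probability $\lesssim\mu$, and every cell in $\mathcal C_\sigma^{(2)}$ has probability $\asymp\mu$. As $\mathbb P(\mathcal L\cap\mathcal C_\sigma^{(2)})\ge1/6$, this gives $\mathrm{vol}_{\mathbb P,r}(\mathcal L)\asymp\mu$.

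Only the strip $-r\le x_2<0$, of probability $r/\rho$, contributes to the cut. Hence $\mathrm{cut}_{\mathbb P,r}(\mathcal L)\lesssim\mu r/\rho$. Conversely, the $K$ pairs of cells of $\mathcal C_\sigma^{(2)}$ that face each other across $x_2=0$ contribute an amount of order $K\mu^2\asymp\mu r/\rho$. Therefore $\alpha\asymp r/\rho$.

Let $\eta=\sigma/(\epsilon\sqrt{r\rho})$. Then

$$\frac{r^2}{\alpha\rho^2}\asymp\frac r\rho\le\eta^2\qquad\text{and}\qquad\frac{\alpha\sigma^2}{\epsilon^2r^2}\asymp\eta^2.$$

Fix a universal $\delta\in(0,1)$ with $c_0\delta\le1/20$. By the last display, there is a universal $\eta_0>0$ such that (4) holds whenever $\eta\le\eta_0$.

If $\eta\le\eta_0$, Theorem 2 applies to the sweep cut $\widehat C$, and the left side of (3) is at least $1/4$. If $\eta>\eta_0$, the term subtracted in (3) is

$$c\,\frac\eta\epsilon\sqrt{\log\frac{\rho\sigma}{\epsilon^2r^2}}\ \ge\ c\eta_0,$$

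because $\rho\sigma/r^2>160$. With $c=1/(4\eta_0)$, the right side of (3) is then nonpositive. □

## 3 Concentration Inequalities.

We use the bounded differences inequality of McDiarmid [10]. Let $F$ be a function of $n$ independent random variables that changes by at most $b/n$ when any one of them is altered. Then, for $t>0$,

$$\Pr\big(|F-\mathbb EF|\ge t\big)\le2\exp(-2nt^2/b^2).$$

**Lemma 3.** *Let $\mathbb P$ be given by (1), and take $r<\frac1{40}\rho\wedge\frac14\sigma$. Then (9) and (10) hold with probability at least $1-c_1e^{-c_2n}$.*

*Proof (of Lemma 3).* For (9), apply the inequality to $F=|Q|/n$, with $b=1$ and $t=\mathbb P(Q)/2$.

For (10), let $\mathcal A=R\cap\mathcal C_\sigma^{(m)}$ and $F=\mathrm{vol}(\mathcal A[X])/(n(n-1))$, for which $b=2$. The band $R$ is at distance at least $2r$ from the top and bottom of $\mathcal X$. So for $\|y\|\le r$, the set of $x\in\mathcal A$ with $x+y\in\mathcal C_\sigma^{(m)}$ has area $(\sigma-|y_1|)\rho/J$. Since $f\ge1/(3\sigma\rho)$ on $\mathcal C_\sigma^{(m)}$ and $r<\sigma/4$,

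$$\mathbb EF=\mathrm{vol}_{\mathbb P,r}(\mathcal A)\ \ge\ \frac1{9\sigma^2\rho J}\int_{\|y\|\le r}(\sigma-|y_1|)\,dy=\frac{\pi r^2\sigma-\frac43r^3}{9\sigma^2\rho J}\ \ge\ \frac{\pi-\frac13}9\cdot\frac\mu J\ >\ 0.31\,\frac\mu J.$$

Take $t=0.005\mu/J$. Outside the exceptional event, $F\ge0.305\mu/J$, which implies (10) when $n\ge61$.

The number of cells and bands does not depend on $n$, so a union bound proves the lemma for $n\ge61$. Enlarging $c_1$ covers smaller $n$. □
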